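\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newcommand{\g}{\Gamma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hd}{\hat d}

\begin{document}

\title[Correlation clustering and asteroidal number]{Correlation Clustering for Graphs of Bounded Asteroidal Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Correlation clustering asks for a partition of a signed graph with few disagreements. For general graphs on $n$ vertices, the standard linear relaxation loses a factor $\Theta(\log n)$. We give a randomized polynomial-time $O(\log(k+1))$-approximation for every signed graph whose underlying graph has asteroidal number $k$, with no condition on the signs. The guarantee is relative to the maximum fractional packing of cycles with exactly one negative edge, and it also holds for a smaller parameter. We obtain constant factors for interval, circular-arc, cocomparability and AT-free graphs, and for chordal graphs of bounded leafage. The same bounds hold for unit-capacity multicut with arbitrary terminal pairs. Relative to the packing bound, the logarithm is best possible, even for chordal graphs.
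\end{abstract}

\maketitle

\section{Introduction}

Clustering often starts from judgments of the form ``similar'' or ``dissimilar'' that are available for only some pairs of objects. Such data form a \emph{signed graph} $\g=(G,\sigma)$, where $G=(V,E)$ is a finite simple graph on $n$ vertices and $\sigma:E\to\{+,-\}$. Given a partition of $V$ into clusters, a \emph{disagreement} is a positive edge joining two clusters or a negative edge within one. \emph{Correlation clustering} is the problem of minimizing the number of disagreements. We write $\tau(\g)$ for the minimum.

Bansal, Blum and Chawla \cite{BBC} gave a constant-factor approximation for complete graphs. The constant was reduced in a long series of papers, including \cite{CGW,ACN,CMSY}, and is now below $1.39$ \cite{GS}. Complete multipartite graphs admit the factor $3$ \cite{CMSY}.

Less is known when $G$ is arbitrary. The standard relaxation gives a factor $O(\log n)$ \cite{CGW,DEFI}. The problem is equivalent to multicut \cite{DEFI}, so no constant factor is possible under the Unique Games Conjecture \cite{CKKRS}. Constant factors are available for graphs excluding a minor \cite{DEFI}, and optimal decomposition theorems are now known for bounded treewidth \cite{FFI} and for excluded minors \cite{CF}. Other results treat graphs that become complete after deleting a few vertices \cite{ZZG}, and random subgraphs of complete instances \cite{RSD}. Parsaei-Majd \cite{PM} studies the factor $2$ on a class containing the signed chordal graphs that avoid three signed subgraphs. That paper asks for further tractable classes, and names chordal graphs with unrestricted signs as the next target. To our knowledge, no constant factor was known even for interval graphs. They contain both large cliques and long sparse parts, and neither the dense nor the sparse methods apply to them directly.

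In this paper we give one algorithm for all signed graphs, and bound its ratio in terms of a classical parameter. An independent set $A$ is \emph{asteroidal} if, for every $a\in A$, the set $A\setminus\{a\}$ lies in one component of $G-N[a]$. The \emph{asteroidal number} $\operatorname{an}(G)$ is the largest size of such a set \cite{KKM}. A graph is \emph{AT-free} if $\operatorname{an}(G)\le2$. Complete, complete multipartite, interval, permutation and cocomparability graphs are all AT-free \cite{COS}.

We work with a smaller parameter. Call an independent set $A$ a \emph{spider with centre} $x$ if every $a\in A$ is joined to $x$ by a path that avoids $N[A\setminus\{a\}]$. Let $s(G)$ be the largest size of a spider. Every spider is asteroidal, so
\[
s(G)\le \operatorname{an}(G)\le n .
\]
Also, $s$ does not increase on passing to an induced subgraph. Our main result, Theorem \ref{thm:main}, is an $O(\log(s(G)+1))$-approximation. Up to the constant, it contains the theorems for complete and complete multipartite graphs at one end, and the $O(\log n)$ theorem at the other. Corollary \ref{cor:classes} lists further classes. Proposition \ref{prop:tight} shows that the bound is tight for chordal graphs, relative to the relaxation.

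The proof has two parts. First we run the pivot process of \cite{ACN}, using it only to order the vertices. After a few edges are discarded, the earlier neighbours of each connected set of later vertices of small diameter lie in boundedly many tiny balls. This resembles a bound on a strong colouring number. Then we show that any order with this local property yields a good random partition.

Several ingredients come from earlier work. Lemma \ref{lem:shrink} uses backward analysis in the style of \cite{CS}. Exponential clocks were used for clustering in \cite{MPX}, and our last step is the partition of \cite{CKR}. Passing from bounded overlap to a random partition follows the plan of \cite{CF}. Lemma \ref{lem:split} is a variant of the treewidth covers of \cite{FFI}, with bags covered by few balls. The first vertex of a ball is used for neighbourhood covers in \cite{GKS}, and in \cite{SCN} in connection with strong colouring numbers. The main new steps are the construction of the order (Lemmas \ref{lem:cost} and \ref{lem:order}) and the iteration in Lemma \ref{lem:partition}.

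We write $E^+$ and $E^-$ for the sets of positive and negative edges, and $G^+=(V,E^+)$. For a set $S$, $N(S)$ consists of the vertices outside $S$ with a neighbour in $S$, and $N[S]=S\cup N(S)$. A cycle is \emph{weakly negative} if it has exactly one negative edge.

\begin{thm}[{\cite{Davis}}]
We have $\tau(\g)=0$ if and only if $\g$ has no weakly negative cycle.
\end{thm}

Let $\nu^*(\g)$ be the largest total weight that can be put on weakly negative cycles with load at most $1$ on every edge. This is the fractional form of the packing bound studied in \cite{PM}, and $\nu^*(\g)\le\tau(\g)$. It is well known that
\begin{equation}\label{eq:lp}
\nu^*(\g)=\min_d\Big(\sum_{e\in E^+}d(e)+\sum_{e\in E^-}\big(1-d(e)\big)\Big),
\end{equation}
where $d$ ranges over the pseudometrics on $V$ with values in $[0,1]$. Indeed, the summands form a fractional cover of the weakly negative cycles. Conversely, a fractional cover gives edge lengths on $G^+$, and the resulting distance, truncated at $1$, costs no more than the cover. Now apply linear programming duality.

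\section{A rounding algorithm for correlation clustering}

The algorithm has an integer parameter $k\ge1$, which is a guess for $s(G)$. Put
\begin{gather*}
\eps=1/20000,\qquad M=2k(2k+1),\qquad J=16M^2,\\
\kappa=kJM+2,\qquad Q=(\kappa+2)^2\big(1+41\kappa(\kappa+1)\big).
\end{gather*}
Thus $\log Q=O(\log(k+1))$.

\medskip
\noindent\textbf{Rounding Algorithm.}
\begin{itemize}
\item[(1).] \emph{Lengths.} Find an optimal $d$ in \eqref{eq:lp}. Call an edge $e$ of $G$ \emph{short} if $d(e)\le\eps$, and \emph{medium} if $\eps<d(e)\le1/2$. Let $G_0$ be the spanning subgraph of short and medium edges. Adjacency and $N$ refer to $G_0$ unless another graph is named. Let $r(v)$ be the number of medium edges at $v$.

\item[(2).] \emph{Pivots.} Draw the vertices in a uniformly random order $v_1,\dots,v_n$, and put $V_0=V$. If $v_t\in V_{t-1}$, call $v_t$ a \emph{pivot} and put $V_t=V_{t-1}\setminus N[v_t]$. Otherwise put $V_t=V_{t-1}$. Let $T(v)$ be the step at which $v$ is removed, and let $p(v)$ be the pivot of that step. Let $\prec$ be a linear order of $V$ by increasing $T$, in which each pivot comes first within its step.

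\item[(3).] \emph{Phases.} For each vertex $u$, let $D_u=\{v\ne u:d(u,v)\le1/4\}$. A neighbour $z\in D_u\cap V_t$ of $u$ is \emph{open for $u$ at time $t$} if its component in $G_0[D_u\cap V_t]$ contains a vertex not adjacent to $u$. Otherwise it is \emph{closed}. Let $Z_t(u)$ be the set of open neighbours. It shrinks as $t$ grows.

Divide time into \emph{phases of $u$}, the first starting at time $0$. A phase starting at time $t$ has \emph{base} $Z_t(u)$. Its \emph{samples} are the first $\min\{M,|Z_t(u)|\}$ members of the base to be drawn. The next phase starts at the step that draws the last sample, and we stop when the base is empty. A phase is \emph{bad} if some sample is joined to $u$ by a medium edge.

\item[(4).] \emph{Discarding.} Discard short edges by three rules. All other short edges are \emph{kept}.
\begin{itemize}
\item[(a)] If $u\ne p(u)$ and $up(u)$ is medium, discard the short edges from $u$ to $V_{T(u)-1}$.
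\item[(b)] If $u$ has a $J$-th bad phase, discard the short edges $uz$ such that $z$ is in the base of that phase and $T(z)>T(u)$.
\item[(c)] For $t<T(z)$, let $U_t(z)$ be the set of $u\notin V_t$ such that $uz$ is short and $z$ is closed for $u$ at time $t$. These sets grow with $t$. List their members in order of entry, breaking ties arbitrarily, and discard the edges from $z$ to the first $r(z)$ of them (to all of them, if there are fewer).
\end{itemize}

\item[(5).] \emph{The graph $H$.} Let $H$ be the graph on $V$ consisting of the kept edges and the following \emph{auxiliary} edges. Join $w$ to $w'$ if $T(w)<T(w')$, $d(w,w')\le4\eps$, and some $z$ with $T(z)>T(w')$ is adjacent to $w'$ and has a kept edge to $w$. Fix one such $z$ as the \emph{link} of $ww'$.

Put $\hd=d/(4\eps)$, and call the $\hd$-diameter of a set its \emph{width}. Let $\delta$ be the shortest-path distance in $H$ with edge lengths $\hd$. Put $B(x,\rho)=\{y:\delta(x,y)\le\rho\}$, and let $f_\rho(x)$ be the $\prec$-first vertex of $B(x,\rho)$.

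\item[(6).] \emph{Improvement.} Let $\mathcal P$ be the partition into singletons. Repeat the following round $\lceil\log_2n\rceil$ times.
\begin{itemize}
\item[(a)] Give each $A\in\mathcal P$ an independent exponential variable $\xi_A$ of mean $1$. Assign each vertex $x$ to the part $A$ that minimizes $\xi_A(2Q)^{\delta(x,A)/4}$ subject to $\delta(x,A)\le16$. This defines a partition $\mathcal P'$.
\item[(b)] Let $\mathcal P''$ consist of the nonempty sets $f_{40}^{-1}(A)$, $A\in\mathcal P'$.
\item[(c)] Split every part of $\mathcal P''$ by the procedure of Lemma \ref{lem:split}. The result is the new $\mathcal P$.
\end{itemize}

\item[(7).] \emph{Output.} Choose $R$ uniformly in $[0,16]$, and order the parts of $\mathcal P$ uniformly at random. Assign each $x$ to the first part $A$ with $\delta(x,A)\le R$. Return the resulting partition.
\end{itemize}

\begin{exmp}
Let $G$ have vertices $u_1,\dots,u_m,a_1,\dots,a_m,z$, and edges $u_iz$ for all $i$ and $u_ia_j$ for $i\le j$. This graph is AT-free. Suppose that $G_0=G$ and that $a_1,\dots,a_m$ are drawn first, in this order. Then $a_i$ removes $u_i$, and $z$ is left with $m$ removed neighbours. So a bound on $s(G)$ does not bound the number of earlier neighbours. However, without the edges $u_ia_j$ with $i<j$, the pivots would form a spider with centre $z$. If those edges are short, they bring the $u_i$ close together. If they are medium, they are expensive in \eqref{eq:lp}, and we can afford to discard other edges in exchange. Step (4) organizes this exchange.
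\end{exmp}

In Lemmas \ref{lem:free}--\ref{lem:partition} we assume that $s(G)\le k$. These lemmas do not use the signs, and $d$ may be any pseudometric with values in $[0,1]$. Put
\[
L=\sum_{e\in E}\min\{d(e),1-d(e)\}.
\]
There are at most $L/\eps$ medium edges. We shall use the following facts.
\begin{itemize}
\item[(F1)] A set of $d$-diameter at most $1/2$ induces the same graph in $G_0$ as in $G$. This graph has no spider of size greater than $k$.
\item[(F2)] The pivots are pairwise nonadjacent. No vertex of $V_t$ has been drawn by step $t$, or is adjacent to a pivot drawn by then.
\item[(F3)] Balls are connected in $H$, and $\hd\le\delta$. Kept edges have length at most $1/4$, and all edges of $H$ have length at most $1$.
\item[(F4)] If $u$ has a neighbour $y\succ u$ in $H$, then either $u=p(u)$ or the edge $up(u)$ is kept. In particular, $\delta(u,p(u))\le1/4$.
\end{itemize}
To see (F4), note that $u$ has a kept edge to a later vertex, namely $y$ or the link of $uy$. By rule (4a), $up(u)$ is not medium. No rule discards a short edge $up(u)$.

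The first three lemmas show that step (4) is cheap.

\begin{lem}\label{lem:free}
Let $A\subseteq N(u)\cap D_u$ be independent. Call $a\in A$ \emph{free in $A$} if $G_0[D_u]$ has a path from $a$ to a vertex outside $N(u)$ that avoids $N[A\setminus\{a\}]$. At most $M/2$ members of $A$ are free.
\end{lem}

\begin{proof}
Fact (F1) applies to $D_u\cup\{u\}$. Let $a_1,\dots,a_m$ be the free members. Let $P_i$ be a path for $a_i$, ending at $q_i\notin N(u)$. For $i\ne j$, draw an arc $i\to j$ if $P_j$ meets $N[q_i]$.

Fix $i$. The set $\{a_j:i\to j\}$ is a spider with centre $q_i$. Indeed, we can reach $a_j$ within $\{q_i\}\cup P_j$, and $q_i$ lies outside $N[a_l]$ for every $l\ne i$. Hence all out-degrees are at most $k$, and the indices can be properly coloured with $2k+1$ colours.

For a colour class $S$, the vertices $q_i$ $(i\in S)$ are distinct and independent. The path formed by $u$ followed by $P_i$ avoids $N[q_j]$ for $j\in S\setminus\{i\}$. So these vertices form a spider with centre $u$, and $|S|\le k$. Thus $m\le k(2k+1)=M/2$.
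\end{proof}

\begin{lem}\label{lem:shrink}
Let $n_j$ be the size of the base of the $j$-th phase of $u$, with $n_j=0$ if there is no such phase. Given the draws up to the start of phase $j$,
\[
\Ex\, n_{j+1}\le\Big(1-\frac1{2M}\Big)n_j .
\]
\end{lem}

\begin{proof}
If $n_j\le M$, the whole base is drawn and $n_{j+1}=0$. Otherwise let $a_1,\dots,a_M$ be the samples in order of drawing. Let $\mathcal E_i$ be the event that $a_i$ is open for $u$ just before it is drawn.

Given all draws preceding that of $a_i$, the vertex $a_i$ is uniform among the undrawn members of the base. There are at most $n_j$ of these. They include all currently open vertices, and the latter include the next base. Therefore $\Pr[\mathcal E_i]\ge\Ex\, n_{j+1}/n_j$.

If all $\mathcal E_i$ hold, then all $a_i$ are pivots. By (F2), the set $A=\{a_1,\dots,a_M\}$ is then independent and $a_M$ is free in $A$. Given the set $A$, the vertex $a_M$ is uniform in $A$. By Lemma \ref{lem:free}, all $\mathcal E_i$ hold with probability at most $1/2$. Hence
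\[
\frac12\le\sum_{i=1}^M\big(1-\Pr[\mathcal E_i]\big)\le M\Big(1-\frac{\Ex\, n_{j+1}}{n_j}\Big).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:cost}
The expected number of discarded edges is at most $8L/\eps$.
\end{lem}

\begin{proof}
Since $\sum_vr(v)\le2L/\eps$, it suffices to bound the expectation by $4\sum_vr(v)$. Rule (4c) discards at most $r(z)$ edges for each $z$.

Consider rule (4a) at $u$. Condition on the first $t-1$ draws, with $u\in V_{t-1}$, and let $b$ be the number of short edges from $u$ to $V_{t-1}$. The expected number of edges discarded because of step $t$ is at most $br(u)/(n-t+1)$. The probability that $u$ is removed at this step is at least $b/(n-t+1)$. Since $u$ is removed only once, summing over $t$ gives at most $r(u)$.

Consider rule (4b) at $u$, and write $r=r(u)$. Fix $\theta>0$, and call phase $j$ \emph{large} if $n_j>\theta$. The function $h(x)=1/(x+\theta)$ is convex and decreasing. For a large phase, Lemma \ref{lem:shrink} gives, conditionally on the past,
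\[
\Ex\, h(n_{j+1})-h(n_j)\ge\frac{n_j}{2M(n_j+\theta)^2}\ge\frac1{8Mn_j}.
\]
The sequence $h(n_j)$ is nondecreasing and lies in $[0,1/\theta]$. So, from the start of any phase on, the expected sum of $1/n_j$ over large phases is at most $8M/\theta$.

Phase $j$ is bad with conditional probability at most $Mr/n_j$. Thus the expected number of large bad phases, from the start of any phase on, is at most $8M^2r/\theta=(J/2)r/\theta$. By Markov's inequality, there are at least $J/2$ of them with probability at most $r/\theta$. Apply this once at time $0$, and again when the $(J/2)$-th large bad phase ends. It follows that there are at least $J$ large bad phases with probability at most $(r/\theta)^2$.

The base of the $J$-th bad phase has more than $\theta$ vertices only in this event. So rule (4b) discards at most $\int_0^\infty\min\{1,(r/\theta)^2\}\,d\theta=2r$ edges in expectation.
\end{proof}

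The next lemma is the structural property of the order. It holds for every outcome of the draws.

\begin{lem}\label{lem:order}
Let $I$ be an initial segment of $\prec$. Let $K\subseteq V\setminus I$ be connected in $H$ and have width at most $600$. Then $N_H(K)\cap I$ is covered by $\kappa$ balls $B(\cdot,1)$.
\end{lem}

\begin{proof}
Assume $K\ne\emptyset$, and let $t$ be largest with $V\setminus V_t\subseteq I$. Then $K\subseteq V_t$, and the vertices of $I\cap V_t$ are removed at step $t+1$. By (F4), those in $N_H(K)$ lie in $B(v_{t+1},1)$. It remains to cover $X=N_H(K)\setminus V_t$ by $kJM+1$ balls.

Let $K'$ consist of $K$ and the links of all auxiliary edges whose later end is in $K$. Such a link lies in $V_t$, is adjacent to both ends of its edge, and is within $d$-distance $5\eps$ of the later end. Therefore $K'\subseteq V_t$ is connected in $G_0$, and its $d$-diameter is at most $2400\eps+10\eps<1/8$. Every $u\in X$ has a kept edge $uz_u$ with $z_u\in K'$. Call $u$ open or closed according to whether $z_u$ is open or closed for $u$ at time $t$.

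\smallskip
\emph{The closed vertices lie in one ball.} Let $u,u'$ be distinct and closed. Write $z=z_u$ and $z'=z_{u'}$, and assume $r(z)\le r(z')$. We have $u'\in U_t(z')$, and rule (4c) did not discard $u'z'$. Hence $|U_t(z')|>r(z')\ge r(z)$.

For $w\in U_t(z')$, the connected set $K'$ lies in $D_w\cap V_t$ and contains the closed vertex $z'$. So $w$ is adjacent to all of $K'$, and in particular to $z$. At most $r(z)$ of these edges $wz$ are medium, so one is short. The walk $u,z,w,z',u'$ now shows that $d(u,u')\le4\eps$.

We have just seen that $u'$ is adjacent to all of $K'$, and the same holds for $u\in U_t(z)$. If $T(u)\ne T(u')$, it follows that $uu'$ is an auxiliary edge, since $z$ or $z'$ can serve as its link. If $T(u)=T(u')$, then $\delta(u,u')\le1/2$ by (F4). In both cases $\delta(u,u')\le1$.

\smallskip
\emph{The open vertices lie in $kJM$ balls.} Let $u_1,\dots,u_m$ be a maximal family of open vertices at pairwise $\delta$-distance greater than $1/2$. It suffices to prove that $m\le kJM$. Put $z_i=z_{u_i}$ and $a_i=p(u_i)$. By (F2), $a_i\ne u_i$. By (F4), the edges $u_ia_i$ are kept, so the $a_i$ are distinct. Number the vertices so that $T(u_1)<\dots<T(u_m)\le t$. Then $u_j$ is not adjacent to $a_i$ for $i<j$.

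Suppose that $u_i$ is adjacent to $a_j$, where $i<j$, and put $t'=T(u_j)-1$. The set $K'\cup\{u_j,a_j\}$ is connected and lies in $D_{u_i}\cap V_{t'}$. It contains $z_i\in Z_t(u_i)\subseteq Z_{t'}(u_i)$. Hence $a_j\in Z_{t'}(u_i)$. As $a_j$ is drawn at step $t'+1$, it is a sample of a phase of $u_i$ that starts before time $t$. On the other hand, $u_iz_i$ is kept and $z_i\in Z_t(u_i)$. So the $J$-th bad phase of $u_i$, if it exists, starts after time $t$.

We claim that $u_ia_j$ is medium. Suppose it is short. Rule (4a) applies to neither end. Rule (4b) could discard it only on behalf of $u_i$, but the relevant base lies in $V_t$ and $a_j\notin V_t$. Rule (4c) could discard it only if $a_j$ were closed for $u_i$ at some time up to $t'$, whereas $a_j\in Z_{t'}(u_i)$. So $u_ia_j$ is kept. The path $u_i,a_j,u_j$ then gives $\delta(u_i,u_j)\le1/2$, a contradiction.

Thus $a_j$ is a sample of one of the first $J-1$ bad phases of $u_i$. For each $i$, there are fewer than $JM$ such indices $j>i$. We can therefore colour $\{1,\dots,m\}$ with $JM$ colours so that $u_i$ is not adjacent to $a_j$ whenever $i\ne j$ have the same colour.

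Let $S$ be a colour class, and fix $x\in K'$. For $i\in S$, go from $x$ to $z_i$ within $K'$, and then to $u_i$ and $a_i$. By (F2) and the colouring, this path avoids $N[a_j]$ for every $j\in S\setminus\{i\}$. So $\{a_i:i\in S\}$ is a spider. All these paths lie in a set of $d$-diameter at most $1/8+4\eps$. By (F1), $|S|\le k$, and so $m\le kJM$.
\end{proof}

From now on $H$ and $\prec$ are fixed, and we need only (F3) and Lemma \ref{lem:order}. For a partition $\mathcal P$, let $\mu_{\mathcal P}(y,\rho)$ be the number of parts that meet $B(y,\rho)$. We analyse the three operations of step (6) in turn.

\begin{lem}\label{lem:clocks}
In step (6a), for every vertex $z$,
\[
\Ex\,\mu_{\mathcal P'}(z,4)\le4Q^2+\frac{\mu_{\mathcal P}(z,20)}{2Q}.
\]
\end{lem}

\begin{proof}
Put $\omega_A=(2Q)^{-\delta(z,A)/4}$. Let $\mathcal A$ be the set of parts with $\delta(z,A)\le12$, and let $\Omega=\sum_{A\in\mathcal A}\omega_A$. The part containing $z$ gives $\Omega\ge1$.

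Every part in $\mathcal A$ is eligible at every $x\in B(z,4)$. If $A$ is chosen by such an $x$, then $A$ meets $B(z,20)$, and
\[
\frac{\xi_A}{4Q^2\omega_A}\le\frac{\xi_{A'}}{\omega_{A'}}\qquad\text{for all }A'\in\mathcal A\setminus\{A\}.
\]
These are independent exponential variables with rates $4Q^2\omega_A$ and $\omega_{A'}$. So the event has probability at most $4Q^2\omega_A/\Omega$. The parts in $\mathcal A$ contribute at most $4Q^2$ in total. Every other part has $\omega_A<(2Q)^{-3}$ and contributes at most $1/(2Q)$.
\end{proof}

\begin{lem}\label{lem:first}
For every vertex $y$, the set $f_{40}(B(y,20))$ is covered by $1+41\kappa(\kappa+1)$ balls $B(\cdot,4)$.
\end{lem}

\begin{proof}
Write $f=f_{40}$ and $Y=B(y,20)$. Let $I$ be the set of vertices that precede all of $Y$. For $x\in Y$ we have $Y\subseteq B(x,40)$. So $f(x)$ is either the first vertex of $Y$, which needs one ball, or a member of $I$.

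In the latter case, let $w_x$ be the first vertex in $I$ on a shortest path from $x$ to $f(x)$. Then $w_x\in N_H(K)\cap I$, where $K$ is the component of $H[B(y,60)\setminus I]$ containing $Y$. By Lemma \ref{lem:order}, the vertices $w_x$ lie in $\kappa$ balls of radius $1$. Classify $x$ by a ball containing $w_x$ and by the integer part of $\delta(x,w_x)$. There are at most $41\kappa$ classes.

Fix a class, and choose $x_0$ in it with $f(x_0)$ as late as possible. Let $I'$ be the set of vertices preceding $f(x_0)$. It is disjoint from $B(x_0,40)$. For every $x$ in the class,
\[
\delta(x_0,f(x))\le\delta(x_0,w_{x_0})+2+\delta(w_x,f(x))\le\delta(x,f(x))+3\le43 .
\]
If $f(x)\ne f(x_0)$, then $f(x)\in I'$. A shortest path from $x_0$ to $f(x)$ first enters $I'$ at a vertex $w$ with $\delta(x_0,w)>40$. Hence $\delta(w,f(x))<3$. Moreover, $w\in N_H(K')\cap I'$, where $K'$ is the component of $H[B(x_0,43)\setminus I']$ containing $x_0$. By Lemma \ref{lem:order}, the images of the class are covered by $\kappa$ balls of radius $4$ and the point $f(x_0)$.
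\end{proof}

\begin{lem}\label{lem:split}
A set $A$ of width at most $480$ can be partitioned, in polynomial time, into sets of width at most $368$ such that every ball $B(y,20)$ meets at most $(\kappa+2)^2$ of them.
\end{lem}

\begin{proof}
Let $W=\bigcup_{x\in A}B(x,20)$, which has width at most $520$. For $v\in W$, let $C_v$ be the component containing $v$ of $H[\{w\in W:w\succeq v\}]$. Any two of these sets are nested or disjoint. So they define a rooted forest on $W$, in which $w$ is an ancestor of $v$ (possibly $v$ itself) when $v\in C_w$. Put
\[
X_v=\{v\}\cup\big(N_H(C_v)\cap W\big).
\]
All vertices of $N_H(C_v)\cap W$ precede $v$. By Lemma \ref{lem:order}, a subset of $X_v$ with pairwise $\hd$-distances greater than $2$ has at most $\kappa+1$ points. Fix a maximal such subset $X_v^*$.

Going down the forest, we give each $v$ a list $\mathcal L_v$ of ancestors. Take the list of its parent (empty for a root), append $v$, and scan the entries in order. Retain an entry $w$ if it has a \emph{witness}. This is a point $x\in X_v$ such that
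\[
\hd(x,X_w)\le80,\qquad \hd(x,X_{w'})>82\ \text{ for every $w'$ already retained in this scan}.
\]
Witnesses of different entries are more than $2$ apart, so $|\mathcal L_v|\le\kappa+1$. Also, $\hd(v,X_w)\le82$ for some $w\in\mathcal L_v$. Indeed, either the entry $v$ is retained, or the point $v$ fails to be a witness for it.

Let $\lambda(v)$ be the first $w\in\mathcal L_v$ with $\hd(v,X_w)\le162$. Choose $c(v)\in X^*_{\lambda(v)}$ with $\hd(v,c(v))\le164$. Partition $A$ according to the value of $c(f_{20}(x))$. Every $x$ is within $\hd$-distance $184$ of this value, so the parts have width at most $368$.

Now fix $y$ such that $S=f_{20}(A\cap B(y,20))$ is nonempty. It suffices to show that $\lambda$ takes at most $\kappa+2$ values on $S$. Put $Y=B(y,40)$. This set contains $S$ and has width at most $80$.

If $v=f_{20}(x)$ with $x\in A\cap B(y,20)$, then $y\in B(x,20)\subseteq C_v$. So every member of $S$ is an ancestor of $y$. Let $v_0=f_{20}(x_0)$ be the first of them, where $x_0\in A\cap B(y,20)$. Let $\Pi\supseteq S$ be the path of the forest from $v_0$ to $y$. Then
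\begin{equation}\label{eq:meet}
X_v\cap Y\ne\emptyset\qquad\text{for every }v\in\Pi .
\end{equation}
This is clear for $v_0$. For any other $v\in\Pi$, the connected set $B(x_0,20)\subseteq Y\cap W$ contains both $y\in C_v$ and $v_0\notin C_v$, so it meets $N_H(C_v)$.

A value of $\lambda$ on $S$ that lies outside $\Pi$ is a proper ancestor of $v_0$. It belongs to $\mathcal L_{v_0}$, since a dropped entry never returns. There are at most $\kappa+1$ such values.

Finally, at most one value lies in $\Pi$. Let $v$ be the first member of $S$ with $w=\lambda(v)\in\Pi$. Every entry $w'$ before $w$ in $\mathcal L_v$ has $\hd(v,X_{w'})>162$, and hence $\hd(Y,X_{w'})>82$. By \eqref{eq:meet}, no such $w'$ is in $\Pi$. At each later $v'\in\Pi$, the entries preceding $w$ are among these $w'$. So any point of $X_{v'}\cap Y$ is a witness for $w$, by \eqref{eq:meet}. Inductively, $w$ stays in all later lists along $\Pi$. For later $v'\in S$ we have $\hd(v',X_w)\le80$. Therefore $\lambda(v')$ is either $w$ or an earlier entry, and the earlier entries lie outside $\Pi$.
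\end{proof}

\begin{lem}\label{lem:partition}
Steps (2)--(7) return a partition whose parts have $d$-diameter at most $1/2$. The expected number of short and medium edges between different parts is $O(\log(k+1))\,L$.
\end{lem}

\begin{proof}
Condition on $H$ and $\prec$. Suppose that the parts of $\mathcal P$ have width at most $368$ at the start of a round. Then those of $\mathcal P'$ have width at most $400$, and those of $\mathcal P''$ at most $480$. Lemma \ref{lem:split} restores the bound $368$.

Let $\mu_i$ be the maximum over $y$ of $\Ex\,\mu_{\mathcal P}(y,20)$ after $i$ rounds. A part of $\mathcal P''$ meets $B(y,20)$ only if the corresponding part of $\mathcal P'$ meets one of the balls given by Lemma \ref{lem:first}. These balls do not depend on the partition. Lemmas \ref{lem:clocks}--\ref{lem:split} and the definition of $Q$ give
\[
\mu_{i+1}\le Q\Big(4Q^2+\frac{\mu_i}{2Q}\Big)=4Q^3+\frac{\mu_i}2 .
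\]
Since $\mu_0\le n$, we have $\mu_i\le8Q^3+1$ after the last round.

The parts returned by step (7) have width at most $400$, and so $d$-diameter at most $1600\eps<1/2$. Let $xy$ be a kept edge. Sort the parts of $\mathcal P$ within $\delta$-distance $16$ of $\{x,y\}$ by increasing distance. There are at most $\mu_{\mathcal P}(x,20)$ of them.

If $x$ and $y$ are separated, then the first part in the random order that is within $R$ of $\{x,y\}$ is within $R$ of only one of the two. For the $i$-th sorted part, this requires $R$ to lie in an interval of length at most $\hd(x,y)$. It also requires that part to precede the $i-1$ closer ones, which has probability $1/i$. Summing over $i$ and using Jensen's inequality,
\[
\Pr[x,y\text{ are separated}]\le\frac{\hd(x,y)}{16}\big(1+\ln(8Q^3+1)\big)=O(\log(k+1))\,d(x,y).
\]
The $d$-lengths of the short edges sum to at most $L$. By Lemma \ref{lem:cost}, the medium and discarded edges number at most $9L/\eps$ in expectation.
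\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
There are an absolute constant $C$ and a randomized polynomial-time algorithm with the following property. Given a signed graph $\g=(G,\sigma)$, the algorithm returns a clustering whose expected number of disagreements is at most $C\log(k+1)\,\nu^*(\g)$, where $k=\min\{s(G),s(G^+)\}$. In particular,
\[
\nu^*(\g)\le\tau(\g)\le C\log\big(\operatorname{an}(G)+1\big)\,\nu^*(\g).
\]
The algorithm needs neither the value of $k$ nor a representation of $G$.
\end{thm}

\begin{proof}
Let $d$ be optimal in \eqref{eq:lp}. For each parameter value $1,\dots,n$, run steps (2)--(7) once for $G$ and once for $G^+$, using the same $d$. Return the best clustering found. All steps are well defined and take polynomial time, whether or not the guess is correct.

Consider the run with parameter $k$ on the graph attaining the minimum. For either graph, $L\le\nu^*(\g)$ by \eqref{eq:lp}. By Lemma \ref{lem:partition}, the positive edges with $d(e)\le1/2$ cause $O(\log(k+1))\nu^*(\g)$ disagreements in expectation. Any other disagreement is a positive edge with $d(e)>1/2$, or a negative edge within a cluster, which has $d(e)\le1/2$. Each of these contributes at least $1/2$ to \eqref{eq:lp}. So there are at most $2\nu^*(\g)$ of them.
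\end{proof}

For a connected multigraph $F$, an \emph{$F$-graph} is the intersection graph of a family of connected subgraphs of a subdivision of $F$ \cite{BHT}. Circular-arc graphs arise when $F$ is a loop, and chordal graphs are those that arise from trees. The \emph{leafage} of a chordal graph is the least number of leaves of a tree that represents it \cite{LMW}.

\begin{cor}\label{cor:classes}
For arbitrary signs, correlation clustering has the following randomized approximation ratios, all relative to $\nu^*$:
\begin{itemize}
\item[(i).] $O(1)$ on AT-free graphs, and hence on interval, permutation and cocomparability graphs;
\item[(ii).] $O(\log(m+1))$ on $F$-graphs, where $F$ has $m\ge1$ edges, and hence $O(1)$ on circular-arc graphs;
\item[(iii).] $O(\log\ell)$ on chordal graphs of leafage at most $\ell$, for $\ell\ge2$.
\end{itemize}
It is enough that either $G$ or $G^+$ belongs to the class.
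\end{cor}

\begin{proof}
Part (i) is immediate. For (ii), we show that $s(G)\le2m$. Let $R_v$ be the subgraph representing $v$ in the subdivision $F'$. Let $A$ be a spider with centre $x$ and $|A|\ge2$. Then $x\notin N_G[A]$, so $R_x$ lies in a component $R$ of $F'-\bigcup_{a\in A}R_a$.

The subgraphs representing the path from $x$ to $a$ have a connected union, which avoids $R_b$ for all $b\in A\setminus\{a\}$. So some edge of $F'$ joins $R$ to $R_a$. These edges are distinct, because the $R_a$ are disjoint. Since $R$ is connected, each subdivided edge of $F$ contains at most two edges leaving $R$. Thus $|A|\le2m$.

Part (iii) follows, since a tree with $\ell$ leaves is a subdivision of a tree with at most $2\ell$ edges.
\end{proof}

\begin{cor}
Let $G$ have unit capacities and an arbitrary set of terminal pairs. The minimum multicut is at most $O(\log(s(G)+1))$ times the maximum fractional multiflow. A multicut with this expected size can be found in polynomial time.
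\end{cor}

\begin{proof}
Use an optimal fractional multicut as edge lengths, and let $d$ be the distance truncated at $1$. Every terminal pair has distance $1$, and $\sum_ed(e)$ is at most the maximum multiflow value. Apply Lemma \ref{lem:partition}, trying all values of $k$ as above. The partition separates all terminal pairs, and at most $2\sum_ed(e)$ edges have $d(e)>1/2$.
\end{proof}

To see that the logarithm is needed, we pad the standard expander example \cite{GVY,DEFI} so that it becomes chordal.

\begin{prop}\label{prop:tight}
For all large $k$, there is a signed chordal graph $\g$ on at most $k$ vertices with $\nu^*(\g)>0$ and $\tau(\g)=\Omega(\log k)\,\nu^*(\g)$. Its asteroidal number and leafage are at most $k$.
\end{prop}

\begin{proof}
Let $N$ be the largest even integer with $N+N^4\le k$, and put $h=\lfloor\frac12\log_2N\rfloor$. Form $\g_0$ from a positive cubic expander on $N$ vertices by adding a negative edge between every two vertices at distance at least $h$. Each vertex has at most $2\sqrt N$ vertices at distance less than $h$. A cluster with more than $N/2$ vertices therefore contains $\Omega(N^2)$ negative edges. If there is no such cluster, expansion forces $\Omega(N)$ positive edges to be cut. So $\tau(\g_0)=\Omega(N)$.

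Replace each edge $uv$ of $\g_0$ by $N^2$ paths $u,y,v$ with new middle vertices. Make $uy$ positive, and give $yv$ the sign of $uv$. Then make the original vertices a positive clique. The result $\g$ is a split graph, and hence chordal. A disagreement on $uv$ forces one on each of its paths, so $\tau(\g)=\Omega(N^3)$.

On the original vertices, let $d$ be the expander distance divided by $h$ and truncated at $1$. Place each $y$ at the same point as its end $u$. By \eqref{eq:lp}, $\nu^*(\g)\le3N^3/(2h)+N^2$. Finally, $\nu^*(\g)>0$ because $\tau(\g)>0$.
\end{proof}

\section{Conclusion}

Theorem \ref{thm:main} replaces the number of vertices in the $O(\log n)$ bound for correlation clustering by the asteroidal number, and indeed by the smaller number $s(G)$. For the chordal graphs proposed in \cite{PM}, Corollary \ref{cor:classes} and Proposition \ref{prop:tight} determine how well the fractional packing bound performs. The worst ratio $\tau/\nu^*$ is $\Theta(\log\ell)$ at leafage at most $\ell$. It is bounded on interval graphs and unbounded on the whole class.

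The result has limits. The constant $C$ is large, and we have not tried to reduce it. Unit weights are essential, since weighted complete graphs encode all instances. Bounded $s(G)$ is sufficient for a bounded ratio but not necessary, because trees can contain large spiders.

Two questions remain. The first is whether the fractional packing can be made integral. That is, when $s(G)$ is bounded, is $\tau(\g)$ at most a constant times the maximum number of edge-disjoint weakly negative cycles? The second is to characterize the hereditary classes on which $\tau/\nu^*$ is bounded. Lemmas \ref{lem:clocks}--\ref{lem:split} apply to any order with the property in Lemma \ref{lem:order}, so constructing such orders is one way to enlarge the list.

\end{document}
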